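# The Inverse {0,1}-Knapsack Problem: Lower and Upper Bounds on Deterministic Calls to a Knapsack Solver

Claude

*Autonomous unpublished manuscript*

## Abstract

In the inverse {0,1}-knapsack problem under the Chebyshev norm, the profits must be changed as little as possible so that a given solution becomes optimal. Roland, Figueira and De Smet solve it by binary search, with about $\log C$ calls to a knapsack solver when the profits are at most $C$. This paper considers all deterministic algorithms that reach the weights and the capacity only through such a solver, which they may call on arbitrary profit vectors. For $n$ items and $2\le C\le 2^n$, the optimal worst-case number of calls is shown to be $\Theta\big(\log C/\log(2+\log C/\log n)\big)$. Up to a constant factor, binary search is thus optimal exactly when $C$ is polynomial in $n$, and Newton's method is optimal for $n\le C\le 2^n$. For larger profits, $\Omega(n/\log n)$ calls are necessary and $O(n\log\log n/\log n)$ calls are sufficient. The last bound does not count the computation between calls.

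## 1 Introduction

Inverse optimization starts from a feasible solution and asks for the nearest objective function under which this solution is optimal (Ahuja and Orlin, 2001; Heuberger, 2004). When the underlying problem is hard, the inverse problem is usually solved by calling an existing solver repeatedly (see, for example, Bulut and Ralphs, 2021). The number of calls then largely determines the cost.

Roland et al. (2011) followed this approach for the inverse {0,1}-knapsack problem under the $L_\infty$ norm. They showed that an optimal profit vector lies in a one-parameter family, and located the parameter by binary search in $\lceil\log(C+1)\rceil$ calls. In their experiments, this was far faster than a sequential search. The parameter can also be found by Newton's method (Dinkelbach, 1967; Radzik, 1992, 1998), which needs at most $n+1$ calls whatever the profits. Newton-type methods for general inverse problems were developed by Zhang and Liu (2002) and Bérczi et al. (2023).

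However, these results analyze particular algorithms. An algorithm could also submit profit vectors far from the one-parameter family, for example to force some items into the solution or to test different thresholds on different items at once. Each answer contains up to $n$ bits, so counting bits does not exclude that a few calls always suffice. Lower bounds are known for unknown knapsack constraints accessed by membership tests (Messana et al., 2024), but we know of none for the inverse problem with arbitrary optimization calls.

This paper studies deterministic algorithms that, like binary search and Newton's method, use the weights and the capacity only through the solver. Let $Q(n,C)$ denote the least worst-case number of calls for $n$ items and profits at most $C$. Logarithms are in base 2.

**Theorem 1.1.** *Let $n\ge3$ and $C\ge2$.*

*(a) If $C\le 2^n$, then*
$$Q(n,C)=\Theta\left(\frac{\log C}{\log\left(2+\frac{\log C}{\log n}\right)}\right).$$

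*(b) If $C\ge2^n$, then $Q(n,C)=\Omega(n/\log n)$ and $Q(n,C)=O(n\log\log n/\log n)$.*

The upper bound in (a) follows from binary search and Radzik's analysis of Newton's method. The contributions are the lower bounds and the upper bound in (b). The lower bounds need no complexity assumption. They use a resisting oracle in the sense of Nemirovsky and Yudin (1983), and the difficulty is to make all its answers consistent with a single knapsack constraint while keeping the profits small. The upper bound in (b) shows that the linear bound of Newton's method is not the best bound independent of $C$.

Section 2 defines the model. Section 3 proves the lower bounds, and Section 4 the upper bounds. Section 5 lists the remaining questions.

## 2 Concepts, Definitions and Notation

Let $J=\{1,\dots,n\}$ be a set of items with profits $c\in\mathbb N_0^n$ and weights $w\in\mathbb N_0^n$. For a capacity $W$, let $X=\{x\in\{0,1\}^n:w^Tx\le W\}$. Given $x^0\in X$, problem IKP-∞ asks for a vector $d\in\mathbb N_0^n$ that minimizes $\|d-c\|_\infty$ subject to $d^Tx^0=\max_{x\in X}d^Tx$. Its optimal value is denoted by $k^*$. For a vector $a$ and a set $S$, we write $a(S)=\sum_{j\in S}a_j$.

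**Definition 2.1** (Solver-based algorithm)**.** *A solver-based algorithm receives $c$ and $x^0$, but not $w$ or $W$. In one call, it submits any $d\in\mathbb N_0^n$ and receives an element of $\arg\max\{d^Tx:x\in X\}$. It is deterministic and must be correct whichever optimal solutions it receives. The number $Q(n,C)$ is the least $T$ such that some solver-based algorithm solves IKP-∞ with at most $T$ calls on every instance with $n$ items and $\max_jc_j\le C$.*

For $x\in X$, define the gain $p(x)=c^T(x-x^0)$ and the distance $g(x)=\|x-x^0\|_1$. For $k\ge0$, let
$$f(k)=\max_{x\in X}\{p(x)-kg(x)\},\qquad \rho^*=\max\Big(\{0\}\cup\Big\{\frac{p(x)}{g(x)}:x\in X,\ x\ne x^0\Big\}\Big).$$
Then $f(k)\ge0$, and $f(k)>0$ if and only if $k<\rho^*$. Moreover $\rho^*\le C$.

Let $\tilde d_j=c_j+k$ if $x^0_j=1$, and $\tilde d_j=c_j-k$ otherwise. Put $d^k_j=\max\{0,\tilde d_j\}$. Roland et al. (2011, Theorem 3.3) proved that $d^{k^*}$ is an optimal solution of IKP-∞. Solving the problem is therefore equivalent to finding $k^*$.

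**Lemma 2.2.** *One has $k^*=\lceil\rho^*\rceil$. For rational $k\ge0$, one call gives a solution attaining $f(k)$.*

*Proof.* Note that $\tilde d^T(x-x^0)=p(x)-kg(x)$. Submit an integer multiple of $d^k$, and remove from the answer all items with $\tilde d_j<0$. The result is feasible and its $\tilde d$-value is the optimal $d^k$-value. Since $\tilde d\le d^k$, it maximizes $\tilde d$. The two vectors give $x^0$ the same value, so $x^0$ is optimal for $d^k$ exactly when $f(k)=0$. □

## 3 Lower Bounds on the Number of Calls

This section constructs two families of instances, one for small profits and one for large profits. In both, an adversary fixes $c$ and $x^0$, answers the calls, and chooses the weights only at the end. The arguments remain valid if the calls use arbitrary real vectors.

### 3.1 Instance Definition

Give each of $n-1$ items an integer *size* $a_j\ge1$ and an integer *bonus* $\pi_j\ge0$. Fix integers $A>\max_ja_j$ and $H\ge0$. These data are public. Each item also has a hidden integer $h_j\ge0$. A set $S$ is *tight* if $a(S)=A$. Let
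$$\mathcal Y=\{S:a(S)=A,\ h(S)\le H\}.$$

With $M=\sum_j\pi_j$ and $M'=H+1+\sum_jh_j$, define
$$c_j=Ma_j+\pi_j,\qquad w_j=M'a_j+h_j,\qquad W=M'A+H.$$
Add an item $n$ with profit $MA$ and weight $W$, and let $x^0$ consist of this item alone.

**Lemma 3.1.** *The profits are at most $MA$ and do not depend on $h$. The feasible sets are $\{n\}$, the sets with $a(S)<A$, and the members of $\mathcal Y$. If $\mathcal Y\neq\emptyset$, then*
$$\rho^*=\max_{S\in\mathcal Y}\frac{\pi(S)}{|S|+1}.$$

*Proof.* The bound on the profits follows from $a_j\le A-1$ and $\pi_j\le M$. All weights are positive, so item $n$ fits only alone. By the choice of $M'$, a set of other items fits if $a(S)<A$ and does not fit if $a(S)>A$. A tight set fits exactly when $h(S)\le H$.

A set with $a(S)<A$ has gain at most $\pi(S)-M\le0$. A tight set has gain $\pi(S)$ and distance $|S|+1$. □

We call $\pi(S)/(|S|+1)$ the *ratio* of $S$. The feasible sets outside $\mathcal Y$ do not depend on $h$. To answer a call $d$, it is thus enough to name a set that will be a $d$-best member of $\mathcal Y$, and to compare it with these known sets. Instances can be padded with items of profit 0 and weight $W$, which only add known feasible sets.

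### 3.2 Instances with Small Profits

The first construction has many copies of each item. By discarding the copies that a call values most, the adversary reduces an arbitrary call to a linear function of the numbers of copies used.

**Theorem 3.2.** *For all integers $E\ge2$ and $U\ge1$, more than $EU$ calls are necessary on a family of instances with $2^{O(U+\log E)}$ items and profits at most $2^{O(EU\log E)}$.*

*Proof.* Put
$$T=EU,\qquad B=2E^2+1,\qquad Z=2B(T+1)16^U,\qquad m=(Z-2)(Z+1).$$

*The items.* There are $Z$ groups, numbered $\sigma=1,\dots,Z$. Each contains one *header*, of bonus 0, and $(T+1)m$ copies of each of the following types.

| Type | Mass | Bonus |
|---|---|---|
| block | $Z+1$ | $0$ |
| filler | $1$ | $0$ |
| digit $i$, for $1\le i\le T+1$ | $1$ | $ZB^{T+1-i}$ |

Let $\Lambda$ be one more than $Z$ times the total mass, and put $\theta_\sigma=1+\sigma\Lambda+\sigma^2\Lambda^2$. An item of mass $\mu$ in group $\sigma$ has size $\mu\theta_\sigma$. Let $A$ be one more than twice the sum of these sizes. The header of group $\sigma$ has size $A-m\theta_\sigma$. There are $Z^{O(1)}$ items and the profits are at most $Z^{O(1)}B^T$, as required.

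Each header has size above $A/2$, and all other items together have size below $A/2$. A tight set therefore contains exactly one header, say that of group $\sigma$. Comparing digits in base $\Lambda$, the masses $\mu_j$ and groups $\sigma_j$ of its other items satisfy
$$\sum\mu_j=m,\qquad\sum\mu_j\sigma_j=m\sigma,\qquad\sum\mu_j\sigma_j^2=m\sigma^2.$$
As in the convexity argument of Behrend (1946), this gives $\sum\mu_j(\sigma_j-\sigma)^2=0$. Hence the tight sets are exactly those formed by a header and items of its own group with total mass $m$.

For an integer $2\le g\le Z-1$ and a vector $y\in\{0,\dots,B-1\}^{T+1}$, a set of *pattern* $(g,y)$ consists of the following items from one group:

- the header and $Z-1-g$ blocks;
- $gy_i$ copies of digit $i$, for each $i$;
- $(g-1)(Z+1)-g\sum_iy_i$ fillers.

The number of fillers is nonnegative because $Z\ge2B(T+1)$. Such a set $S$ has mass $m$ and $|S|+1=gZ$. It is therefore tight, and its ratio is the integer $\sum_iy_iB^{T+1-i}$.

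*The adversary.* The adversary will select $T+1$ sets of this kind, in different groups. At the end it takes $H=0$, with $h_j=0$ on the selected sets and $h_j=1$ elsewhere. Then $\mathcal Y$ consists exactly of the selected sets.

Before call $t$, it has fixed $y_1,\dots,y_{t-1}$. It also keeps an integer interval $[g^-,g^+]$, a set of open groups, and a set of available copies. Initially the interval is $[2,Z-1]$, all groups are open, and all copies are available. A *candidate* is a set of pattern $(g,y)$ in an open group, made of available copies, such that $g\in[g^-,g^+]$ and $y$ extends the fixed digits.

At each call $d$, the adversary selects a candidate and shrinks the family of candidates so that no remaining one has a larger $d$-value. All later selections are among the remaining candidates. A $d$-best set among those selected so far will therefore be a $d$-best member of $\mathcal Y$.

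*One call.* For every open group and every type, take the $m$ available copies with the largest $d$-values, and let $\tau$ be the smallest of these $m$ values. Valuing each copy at the number $\tau$ of its type, and the header at its $d$-value, gives pattern $(g,y)$ in group $\sigma$ a score of the form
$$\gamma_\sigma+g\Big(\alpha_\sigma+\sum_i\beta_{\sigma i}y_i\Big).\tag{1}$$
A pattern uses at most $m$ copies of any type. If it is built from the top copies, its $d$-value is at least (1). If it avoids all top copies, its $d$-value is at most (1).

Let $\psi_\sigma(v)$ be the maximum of the parenthesis in (1) when the earlier digits are as fixed, $y_t=v$, and the later digits are free. This is an affine function of $v$. Call $v\in\{0,\dots,B-2\}$ *bad* for $\sigma$ if
$$|\psi_\sigma(v+1)-\psi_\sigma(v)|>|\psi_\sigma(v)|/E.$$
This happens only if $\psi_\sigma$ is nonconstant and $v$ is at distance less than $E$ from its root. Thus at most $2E$ of the $2E^2$ values are bad for $\sigma$. Choose a value $v$ that is bad for at most a fraction $1/E$ of the open groups, and close those groups.

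For each remaining group, put $g_\sigma=g^+$ if $\psi_\sigma(v)\ge0$, and $g_\sigma=g^-$ otherwise. In the first case $\psi_\sigma(v+1)\le(1+1/E)\psi_\sigma(v)$. In the second case $\psi_\sigma(v+1)\le(1-1/E)\psi_\sigma(v)$. In both cases,
$$g\,\psi_\sigma(v+1)\le g_\sigma\psi_\sigma(v)\qquad\text{whenever}\qquad\frac{g^-}{1-1/E}\le g\le\frac{g^+}{1+1/E}.\tag{2}$$

Choose $\sigma$ maximizing $\gamma_\sigma+g_\sigma\psi_\sigma(v)$. Select the set of pattern $(g_\sigma,y)$ built from its top copies, where $y$ attains $\psi_\sigma(v)$. Then close this group, discard the top copies in all groups, and fix $y_t=v+1$. Replace $[g^-,g^+]$ by the integers in the range in (2). By (1) and (2), no remaining candidate is better for $d$ than the selected set.

*After $T$ calls.* Put $q=(1-1/E)^{-T}\le4^U$. Throughout the process,
$$g^-\le q(T+2),\qquad g^+\ge(Z-1)/q-T,$$
and at least $Z/q-T$ groups are open. Since $Z-1\ge q^2(2T+2)$, the interval stays nonempty and some group stays open. At the end, this group still has $m$ copies of every type.

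The adversary selects a last candidate, with $y_{T+1}=0$ or with $y_{T+1}=1$. Its ratio exceeds that of the set selected at call $t$, because their digits agree before position $t$ and its $t$-th digit is larger. Both choices are consistent with all answers, and they give different values of $k^*$. □

### 3.3 Instances with Large Profits

When $\log C$ is close to $n$, there is no room for copies. The second construction uses only two items for each binary digit of the gain.

We first need a counting lemma. For powers of two, it corresponds to the classical Fibonacci bound on Stern's diatomic sequence (Lehmer, 1929).

**Lemma 3.3.** *Let $\delta_0,\dots,\delta_{r-1}$ be positive numbers with $\delta_b>P_b:=\sum_{i<b}\delta_i$ for all $b$. For every real $\xi$, at most $1.62^r$ vectors $\varepsilon\in\{-1,0,1\}^{r-1}$ satisfy $\big|\xi-\sum_{i=1}^{r-1}\varepsilon_i\delta_i\big|\le\delta_0$.*

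*Proof.* Let $F_b$ be the largest number of solutions, over all $\xi$, when the sum ends at index $b-1$. Such a solution exists only if $|\xi|\le P_b$. Clearly $F_1=1$.

If the sum ends at $b$, its last coefficient must satisfy $|\xi-\varepsilon_b\delta_b|\le P_b<\delta_b$. At most two values of $\varepsilon_b$ are possible, and they are consecutive. In particular $F_2\le2$.

For $b\ge2$, the two remainders differ by $\delta_b>\delta_{b-1}+P_{b-1}>2P_{b-1}$. One of them thus exceeds $P_{b-1}$ in absolute value, which forces $\varepsilon_{b-1}$ to equal its sign. Hence $F_{b+1}\le F_b+F_{b-1}$, and the bound follows by induction. □

**Theorem 3.4.** *For large odd $\ell$, $\Omega(\ell/\log\ell)$ calls are necessary on a family of instances with $5\ell+1$ items and profits at most $2^{O(\ell)}$.*

*Proof.* *The items.* Put $A=3^\ell(4\ell+1)+\sum_{b<\ell}3^b$ and $H=2^\ell-1$. The hidden data are integers $z_1,\dots,z_\ell\in[0,H]$.

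| Item | Size | Bonus | $h$ |
|---|---|---|---|
| on-item $b$, for $0\le b<\ell$ | $3^b$ | $2^b$ | $2^b$ |
| off-item $b$, for $0\le b<\ell$ | $3^b$ | $0$ | $0$ |
| $2\ell$ fillers | $3^\ell$ | $0$ | $0$ |
| selector $i$, for $1\le i\le\ell$ | $3^\ell(4\ell+1-2i)$ | $0$ | $H-z_i$ |

Comparing ternary digits, a tight set contains exactly one of the two items $b$, for each $b$. These items spell a binary number $u$. The set also contains exactly one selector $i$, together with $2i$ fillers. It belongs to $\mathcal Y$ if and only if $u\le z_i$. Its ratio is $u/g_i$, where $g_i=\ell+2+2i$ is odd.

Let $\gamma=\lceil\log(3\ell+3)\rceil$, so that $g_i<2^\gamma$, and let $r=12\gamma$.

*The adversary.* It keeps integers $s\ge1$ and $\rho\ge0$, with $\rho$ a multiple of $2^s$, and maintains two properties:

- each closed selector has a fixed value $z_i<g_i\rho$;
- all answers so far are valid for every choice of $z_i\le g_i\rho+2^s-1$ at the open selectors.

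Initially $s=\ell$, $\rho=0$, and all selectors are open.

Given a call $d$, it will pass to $s'=s-r-\gamma$ and $\rho'=\rho+t2^{s'}$ for some integer $1\le t<2^r$. Since $g_it<2^{r+\gamma}$, the upper bounds on the $z_i$ do not increase.

For $0\le v<2^{r+\gamma}$, consider the tight sets with selector $i$ and
$$g_i\rho+v2^{s'}\le u<g_i\rho+(v+1)2^{s'}.$$
Their best $d$-value has the form $\beta_i+\psi(v)$, where $\psi(v)=\sum_b\delta_bv_b$. Here $v_b$ is bit $b$ of $v$, and $\delta_b$ is the $d$-value of on-item $s'+b$ minus that of off-item $s'+b$.

*Claim. There is a choice of $t$ such that all open selectors $i$, with at most one exception, satisfy*
$$\beta_i+\psi(g_it)\le\max\{\beta_j+\psi(v):j\text{ open},\ 0\le v<g_jt\}.\tag{3}$$

Suppose first that $\delta_b\le\sum_{b'<b}\max\{0,\delta_{b'}\}$ for some $b<r$. Take $t=2^b$. As $g_i$ is odd, the lowest nonzero bit of $g_it$ is $b$. Clear this bit and set the lower bits whose coefficients are positive. This gives $v<g_it$ with $\psi(v)\ge\psi(g_it)$, so (3) holds for every open $i$.

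Otherwise, Lemma 3.3 applies to $\delta_0,\dots,\delta_{r-1}$. Fix two selectors $i\ne j$. For odd $t$, let $\varepsilon$ be the difference of the bit vectors of $g_it$ and $g_jt$. Then $\varepsilon_0=0$, and $\varepsilon$ determines $t$ through $\sum_b\varepsilon_b2^b=(g_i-g_j)t$. Fixing the top $\gamma$ entries of $\varepsilon$ and applying the lemma, at most $3^\gamma1.62^r$ odd values of $t$ satisfy
$$|\beta_i+\psi(g_it)-\beta_j-\psi(g_jt)|\le\delta_0.$$
There are at most $4^\gamma/2$ pairs, and $12\cdot1.62^{12}<2^{12}$. Fewer than $2^{r-1}$ odd values are thus excluded in total.

For a remaining odd $t$, the numbers $\beta_i+\psi(g_it)$ differ pairwise by more than $\delta_0$. Let the exception be the open selector $j$ with the largest one. Since $g_jt$ is odd, $\psi(g_jt-1)=\psi(g_jt)-\delta_0$. This gives (3) for all other open selectors and proves the claim.

*The answer.* Among the tight sets with an open selector $j$ and $u<g_j\rho'$, take a $d$-best set $S$. Close its selector and the exceptional selector, assigning $z_j=g_j\rho'-1$ to each. By (3), $S$ is at least as good as every set that can still belong to $\mathcal Y$ and whose selector was open before the call. The members of $\mathcal Y$ with previously closed selectors are known. The call can therefore be answered, and both properties are preserved.

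The adversary continues for $\lfloor(\ell-1)/(13\gamma)\rfloor$ calls, closing at most two selectors each time. Some selector then remains open, and $s\ge1$. Setting $z_i=g_i\rho$ at all open selectors gives $k^*=\rho$. Setting $z_i=g_i\rho+1$ gives $k^*=\rho+1$. □

Together, the two constructions give the lower bounds of Theorem 1.1.

**Theorem 3.5.** *Let $n\ge3$, $C\ge2$, $L=\min\{n,\log C\}$ and $R=2+L/\log n$. Then $Q(n,C)=\Omega(L/\log R)$.*

*Proof.* One call is always necessary: take $c=w=(1,1,1)$, $x^0=(1,0,0)$ and $W\in\{1,2\}$, and pad the instance. We may therefore assume that $L$, and hence $n$, is large.

If $L\ge\log^2n$, then $R\ge\sqrt L$. Apply Theorem 3.4 with $\ell=\Theta(L)$ small enough for the instances to respect $n$ and $C$.

Otherwise, apply Theorem 3.2 with
$$U=\lfloor\eta\min\{L,\log n\}\rfloor,\qquad E=\max\{2,\lfloor R/\log R\rfloor\},$$
where $\eta>0$ is a small constant. One has $L\le R\min\{L,\log n\}\le3L$, as well as $E\log E=O(R)$ and $\log E=O(\log\log n)$. The instances thus have at most $n$ items and profits at most $2^{O(\eta L)}\le C$. Finally, $EU=\Omega(L/\log R)$. □

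## 4 Upper Bounds on the Number of Calls

This section recalls the analysis of Newton's method and then combines the method with a search among the subset means of the profits. Both algorithms only evaluate $f$.

### 4.1 Newton's Method

Let $k<\rho^*$ and let $x$ attain $f(k)$. A *Newton step* moves from $k$ to
$$k'=p(x)/g(x)=k+f(k)/g(x)$$
and evaluates $f(k')$. The following facts, and their use in Theorem 4.2, are due to Radzik (1992, 1998).

**Lemma 4.1.** *Let $0\le k<\rho^*$ and $k'>k$. Let $f(k)$ and $f(k')$ be attained by solutions with gains $p,p'$ and distances $g,g'$.*

*(i) One has $k+f(k)/n\le k+f(k)/g\le\rho^*\le k+f(k)$.*

*(ii) One has $g\ge g'$. If $g>g'$, then $k\le(p-p')/(g-g')\le k'$.*

*(iii) For a Newton step, $f(k')\le(1-g'/g)f(k)$.*

*Proof.* For (i), use $1\le g\le n$, $p/g\le\rho^*$, and the fact that a solution attaining $\rho^*$ has distance at least 1. The optimality of the two solutions gives $k(g-g')\le p-p'\le k'(g-g')$, which proves (ii). Finally, $f(k)\ge p'-kg'=f(k')+f(k)g'/g$ proves (iii). □

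In particular, a Newton step either reaches $\rho^*$ or strictly decreases the distance.

**Theorem 4.2.** *For $n\ge3$ and $C\ge2$, one has $Q(n,C)=O(\log C/\log R)$, where $R=2+\log C/\log n$.*

*Proof.* For $C<n$, use binary search. For $C\ge n$, take Newton steps from $k=0$ until $f(k)<1$. Then $\rho^*\in[k,k+1)$, and one more call determines $k^*$.

A step with $g'\ge(1-R^{-1/2})g$ divides $f$ by at least $\sqrt R$. Since $f(0)\le nC$, there are $O(\log C/\log R)$ such steps. There are at most $\sqrt R\ln n+1$ other steps. This is also $O(\log C/\log R)$, because $R\log n\le3\log C$. □

### 4.2 Some Theoretical Results

From now on $n$ is large. Let $\bar c_j=c_j$ if $x_j^0=0$, and $\bar c_j=-c_j$ otherwise. The gain of $x$ is the sum of $\bar c_j$ over the positions where $x$ differs from $x^0$.

**Definition 4.3** (Slopes and markers)**.** *For $z\in\{-1,0,1\}^n$ with $m=\sum_jz_j\ge1$, the number $\bar c^Tz/m$ is a slope of class $\lfloor\log m\rfloor$. An interval is rich if it contains slopes of at least $\kappa=\lceil\frac12\log n\rceil$ classes. Put $e_0=0$ and, as long as possible, let $e_{i+1}$ be the least number such that $(e_i,e_{i+1}]$ is rich. The numbers $e_1,e_2,\dots$ are the markers.*

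A number may be a slope of several classes. The markers are slopes, and they depend only on $c$ and $x^0$. The next lemma shows that it is enough to locate $\rho^*$ among them.

**Lemma 4.4.** *Let $\rho^*>0$, and let $i$ be the largest index with $e_i<\rho^*$. Started at $e_i$, Newton's method finds $\rho^*$ with at most $\sqrt n+2$ calls.*

*Proof.* The open interval $(e_i,\rho^*)$ is not rich. The solutions found at points of this interval have distinct distances. By Lemma 4.1(ii), any two of them, with distances $g>g'$, give a slope of class $\lfloor\log(g-g')\rfloor$ in the interval. The differences of these distances thus lie in at most $\kappa-1$ classes.

A set of integers whose positive differences lie in $t$ classes has at most $2^t$ elements. Indeed, after splitting its range at the midpoint, neither half has a difference in the class of the original diameter, and induction applies. At most $2^{\kappa-1}\le\sqrt n$ calls are therefore made inside the interval. □

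A *cell* is an interval $(in^s,(i+1)n^s]$ with $i\in\mathbb N_0$ and $s\in\mathbb Z$. It is the union of $n$ cells of the next smaller length, called its children. A finite set is *thin* if it meets at most two children of every cell.

The main step is to bound the size of a thin set of markers. The proof adds up $\Theta(\log n)$ of the vectors $z$. Slopes of different classes contribute to the sum at different scales, so much of the information about each term can be recovered from the sum. On the other hand, the sum takes few values.

**Lemma 4.5.** *A thin set of markers has at most $2^{O(n\log\log n/\log n)}$ elements.*

*Proof.* Let the set have $N\ge2$ elements. Split it at a largest gap between consecutive elements, and continue recursively. This gives a binary tree. For a node $u$, let $I_u$ be the convex hull of its elements, and let $D_u$ be the length of $I_u$.

*Shape of the tree.* Let $u$ be an internal node, and choose $s$ with $D_u\le n^s<nD_u$. The interval $I_u$ meets at most two cells of length $n^s$. By thinness, the elements of $u$ lie in at most eight cells of length $n^{s-2}<D_u/n$. For $n\ge64$, this has two consequences.

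(a) The gap at which $u$ is split has length at least $(D_u-8D_u/n)/7\ge D_u/8$.

(b) Along any downward path, $D$ decreases by a factor of at least $\sqrt n$ every seven generations. Indeed, by (a), a node of the subtree of $u$ with $D\ge8D_u/n$ is split at a gap between two different cells among the eight. There are at most seven such gaps.

Each $D_u$ is a difference of two slopes. Clearing denominators gives an integer vector $a_u$ with $\|a_u\|_\infty\le2n$ and $D_u\le\bar c^Ta_u\le n^2D_u$. Take every 35th internal node on a path, say $t$ nodes in all. By (b), their values $\bar c^Ta_u$ decrease by a factor greater than 2 each time. The $2^t$ subset sums of their vectors are therefore distinct. This gives $2^t\le(4nt+1)^n$, and hence $t=O(n\log n)$.

Some depth thus contains a set $\mathcal V$ of $N'\ge(N-1)/O(n\log n)$ internal nodes. For $v\in\mathcal V$, the interval $I_v$ contains two markers, so it is rich. Fix for each $v$ a list of $\kappa$ vectors $z$ of different classes whose slopes lie in $I_v$.

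*A guessing game.* Put $b=\lfloor\kappa/1056\rfloor$. Independently for $i=1,\dots,b$, choose $v_i$ uniformly in $\mathcal V$ and $z^i$ uniformly in its list. Let $m_i$ be the sum of the entries of $z^i$. A decoder receives
$$\big(z^1+\dots+z^b,\ m_1,\dots,m_b\big)$$
and must guess $(v_1,\dots,v_b)$. The message has at most $(2b+1)^nn^b$ possible values. Every decoder, even a randomized one, therefore succeeds with probability at most
$$(2b+1)^n\,n^b\,(N')^{-b}.\tag{4}$$

Consider the following decoder. It keeps a node $u_i$ for each $i$, initially the root. Index $i$ is finished when $u_i\in\mathcal V$. As long as no error has been made, a finished index has a known vector $z^i$, determined by $v_i$ and $m_i$. For an unfinished index, $\bar c^Tz^i$ lies in the interval $m_iI_{u_i}$.

The decoder takes an unfinished index $i$ with the largest value of $m_iD_{u_i}$. The known sum confines $\bar c^Tz^i$ to an interval of length $\sum_jm_jD_{u_j}$, where $j$ ranges over the other unfinished indices.

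- If this length is below $m_iD_{u_i}/8$, property (a) identifies the correct child of $u_i$, and the decoder moves to it.
- Otherwise, it moves to a random child, chosen with probability proportional to the number of nodes of $\mathcal V$ in its subtree.

*How often the decoder guesses.* Let $\chi(t)=t$ for $t\le1$, and $\chi(t)=0$ for $t>1$. For a proper ancestor $u$ of $v_i$, put $K=m_iD_u$ and
$$Y_{i,u}=\sum_{j\ne i}\ \sum_{u'\text{ proper ancestor of }v_j}\chi(m_jD_{u'}/K).$$
An error-free run guesses at $(i,u)$ only if $Y_{i,u}\ge1/8$.

Condition on $v_1,\dots,v_b$ and $m_i$. Each other $m_j$ is then uniform on $\kappa$ numbers in $[1,n]$ of different classes. A sum of numbers of different classes is at most three times its largest term. The expectation of $\chi(m_jD_{u'}/K)$ is thus zero if $D_{u'}>K$, and at most $(3/\kappa)\min\{1,nD_{u'}/K\}$ otherwise. By (b),
$$\mathbb E\,Y_{i,u}\le\frac{21b}{\kappa}\sum_{t\ge0}\min\{1,n^{1-t/2}\}\le\frac{66b}{\kappa}\le\frac1{16}.$$
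Given $v_1,\dots,v_b$, each event $Y_{i,u}\ge1/8$ therefore has probability at most $1/2$.

Let $q_{i,u}$ be the probability that a guess at $(i,u)$ is correct. It depends only on $u$ and $v_i$. The product of these probabilities along the path to $v_i$ is $1/N'$. By Jensen's inequality, the decoder succeeds with probability at least
$$\mathbb E\prod_{(i,u):\,Y_{i,u}\ge1/8}q_{i,u}\ \ge\ 2^{-\frac12b\log N'}=(N')^{-b/2}.$$
Comparison with (4) gives $\log N'\le(2n/b)\log(2b+1)+2\log n$. Since $b=\Theta(\log n)$, the lemma follows. □

For a finite set $S$ of positive numbers, let $\nu(S)$ be the largest size of a thin subset. The next lemma shows that this quantity can guide a search. It is close in spirit to the result of Czerwiński et al. (2021) that a tree of large treedepth contains a subcubic subtree of large treedepth.

**Lemma 4.6.** *If $|S|\ge2$, there is a cell $u$ such that $\nu(S\setminus u)\le\frac23\nu(S)$, and $\nu(S\cap u')\le\frac23\nu(S)$ for every child $u'$ of $u$.*

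*Proof.* Any two points form a thin set, so $\nu(S)\ge2$. There is thus a shortest cell $u$ with $\nu(S\cap u)>\frac23\nu(S)$. Its children satisfy the claim.

Let $S_1\subseteq S\cap u$ and $S_2\subseteq S\setminus u$ be largest thin subsets, and assume that $S_2\ne\emptyset$. Let $v$ be the shortest cell that contains $u$ and meets $S_2$. The union $S_1\cup S_2$ can violate thinness only at $v$, where $S_2$ meets at most two children and $S_1$ meets one more. If it does, delete the points of $S_2$ in the less populated of its two children. The result is thin, so $\nu(S)\ge|S_1|+|S_2|/2$. Hence $|S_2|<\frac23\nu(S)$. □

### 4.3 An Algorithm with a Sublinear Number of Calls

The algorithm keeps the set $S$ of markers $e$ for which it does not yet know whether $e<\rho^*$. Newton steps serve to choose among the $n$ children of a cell.

**Algorithm 1.** Compute an optimal solution of IKP-∞.

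1. Evaluate $f(0)$. If $f(0)=0$, return $c$. Otherwise, let $S$ be the set of all markers.
2. While $|S|\ge2$:
   - Choose a cell $u$ by Lemma 4.6, and let $\lambda$ be its length. Evaluate $f$ at its endpoints to test whether $\rho^*\in u$.
   - If $\rho^*\notin u$, replace $S$ by $S\setminus u$.
   - If $\rho^*\in u$, start from the largest evaluated point at which $f$ is positive, and take Newton steps until $f<\lambda/n$. Use one more call to find the child $u'$ containing $\rho^*$. Replace $S$ by $S\cap u'$.
3. Evaluate $f$ at the remaining element of $S$, if any. Find $\rho^*$ by Lemma 4.4, and return $d^{\lceil\rho^*\rceil}$.

If a Newton step reaches $f=0$, it has found $\rho^*$, and the algorithm returns at once.

**Theorem 4.7.** *Algorithm 1 solves IKP-∞ with $O(n\log\log n/\log n)$ calls, whatever the profits.*

*Proof.* When a run of Newton steps stops at $k$, Lemma 4.1(i) gives $\rho^*\in[k,k+\lambda/n)$. This interval meets at most two children of $u$, so one call identifies $u'$. Every marker removed from $S$ is known to be either below $\rho^*$ or at least $\rho^*$. The algorithm is therefore correct.

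Each iteration multiplies $\nu(S)$ by at most $2/3$. By Lemma 4.5, there are $O(n\log\log n/\log n)$ iterations.

A run of Newton steps in Step 2 starts within distance $\lambda$ of $\rho^*$, and hence with $f\le n\lambda$. A step with $g'\ge(1-n^{-1/2})g$ divides $f$ by at least $\sqrt n$, so each run contains at most five such steps.

Every other step multiplies the distance by less than $1-n^{-1/2}$. Over all runs, the Newton points never decrease, so by Lemma 4.1(ii) the distances never increase. There are thus at most $\sqrt n\ln n+1$ of these other steps in total.

Each iteration makes at most three further calls, and Steps 1 and 3 make $O(\sqrt n)$ calls. □

Theorems 3.5, 4.2 and 4.7 together prove Theorem 1.1.

## 5 Conclusion

The number of solver calls that a deterministic algorithm needs for the inverse {0,1}-knapsack problem under the $L_\infty$ norm has been determined up to a constant factor for $C\le2^n$, and up to a factor $O(\log\log n)$ for all larger $C$. When the profits are polynomially bounded, no choice of profit vectors improves on the binary search of Roland et al. (2011) by more than a constant factor. These bounds concern calls, and do not limit the running time of algorithms that read the weights.

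Three questions remain open. The first is whether the factor $\log\log n$ can be removed. The second is whether $o(n)$ calls suffice with polynomial time between calls, since Algorithm 1 finds its markers and cells by exhaustive computation. The third is whether randomization helps, as both adversaries rely on the algorithm being deterministic.
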